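# Robust matrix estimations meet first-order conditions: a short proof of the Huber error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the error bound of Jing, Fang and Tang (2023) for matrix completion with the Huber loss and a nuclear norm penalty, and we give it an elementary proof. The first-order condition bounds every entry of the gradient at the solution. A count of the observations with small noise turns this into a bound on the error. The only probabilistic tools are scalar Chernoff bounds and a net of the sphere. We obtain a slightly smaller bound, with an exponentially small failure probability. One exponent in the published sample size condition has to be corrected, as a counterexample shows. The same argument covers reduced-rank regression.

**Keywords** Huber loss · Matrix completion · Nuclear norm · First-order conditions · Reduced-rank regression · Non-asymptotic properties

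## 1 Introduction

Low-rank matrices often have to be estimated from data containing gross errors. A natural estimator combines the Huber loss, which caps the influence of each observation, with the nuclear norm, which favors low rank. Its analysis faces one main obstacle. The loss is curved only near the truth, so the estimator must be shown to be close to the truth before the curvature can be used.

Several studies have dealt with this obstacle. Elsener and van de Geer (2018) and Alquier et al. (2019) derived oracle inequalities for matrix completion with Lipschitz losses, using empirical processes and peeling. Yu et al. (2024) and Liu and Weng (2024) treated noise with finite variance through restricted strong convexity. Closest to our approach, d'Orsi et al. (2021a, b) drew the curvature from the observations with small noise, in regression and in principal component analysis. In these works, the estimators based on noisy entries are constrained to have bounded entries.

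Jing et al. (2023), hereafter JFT, studied the unconstrained estimator under a spikiness assumption. Their main result is their Theorem 1. Its proof uses a cone condition, a matrix Bernstein inequality and an interpolation toward the truth. It also uses symmetrization, contraction and Bousquet's inequality, twice each.

Our first contribution is a proof that needs none of these steps. At the solution, the gradient of the loss has spectral norm at most the penalty level, so each of its entries is small. Each entry is a monotone function of a single entry of the estimator, and a binomial count bounds its growth from below. This places every entry of the estimator in the region where the loss is curved. We know of no shorter route to the theorem.

Our second contribution is to settle what the theorem can assert. Its sample size condition must contain $c_1^4$ where $c_1^2$ is printed, with $c_1$ the constant describing the noise. Moreover, its spikiness assumption forces every entry to be sampled many times, which is why counting suffices. We show that this much sampling is necessary. Some readers may prefer to impose spikiness only on the realized error, which permits sparse sampling. We prove that version separately, by a short argument from standard tools.

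Section 2 sets up the estimators, Sect. 3 states the results, and Sect. 4 collects the lemmas. The whole proof of the main theorem is in Appendix 2. No result of JFT is used.

We write $\sigma_1(A)$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral, nuclear, Frobenius and entrywise maximum norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Parameters are $p\times q$ matrices, and $d=p+q$. The matrix $E_{11}$ has a one in position $(1,1)$ and zeros elsewhere.

## 2 Methodology

Fix $\eta>0$. The Huber loss $\ell_\eta$ is the convex function with $\ell_\eta(0)=0$ and derivative
$$\psi(x)=\max\{-\eta,\min(x,\eta)\}.$$

### 2.1 Matrix completion

Let $p\ge q\ge2$. The data are $X_t=M^*_{i_tj_t}+\xi_t$ for $t=1,\dots,n$. The positions $(i_t,j_t)$ are i.i.d., uniform, and independent of the noise. The estimator is any
$$\hat M\in\operatorname*{argmin}_{M}\Big\{\frac1{2n}\sum_{t=1}^n\ell_\eta(X_t-M_{i_tj_t})+\gamma\|M\|_*\Big\}.\tag{1}$$
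For this model we put $\Theta^*=M^*$, $\lambda=2n\gamma$ and
$$H(\Delta)=\sum_{t}\{\ell_\eta(\xi_t-\Delta_{i_tj_t})-\ell_\eta(\xi_t)\}.$$
The expected number of observations per entry is $m=n/(pq)$.

### 2.2 Reduced-rank regression

The data are $y_{ij}=x_i^\top C^*_j+\xi_{ij}$ for $i\le n$ and $j\le q$, where $C_j$ denotes the $j$-th column of $C$. The estimator is any
$$\hat C\in\operatorname*{argmin}_{C}\Big\{\sum_{i,j}\ell_\eta(y_{ij}-x_i^\top C_j)+\gamma\|C\|_*\Big\}.\tag{2}$$
For this model we put $\Theta^*=C^*$, $\lambda=\gamma$ and
$$H(\Delta)=\sum_{i,j}\{\ell_\eta(\xi_{ij}-x_i^\top\Delta_j)-\ell_\eta(\xi_{ij})\}.$$

In both models $H$ is convex and differentiable, and the estimation error $\hat\Delta$ minimizes
$$H(\Delta)+\lambda\|\Theta^*+\Delta\|_*.\tag{3}$$

## 3 Theory

Two conditions of JFT are shared by the models.

**Assumption 1** The rank of $\Theta^*$ is at most $r$, where $1\le r<\min(p,q)$.

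**Assumption 2** The noise variables are i.i.d. and symmetric about zero. Their distribution function satisfies $F(x+\eta)-F(x-\eta)\ge c_1^{-2}$ for $|x|\le\eta$.

Write $\alpha=c_1^{-2}\le1$. We use the last condition only at $x=0$. There it gives, by symmetry,
$$\mathbb P(0\le\xi\le\eta)=\mathbb P(-\eta\le\xi\le0)\ge\alpha/2 .$$
Let $P$ and $P'$ be the projections onto the spans of the first $r$ left and right singular vectors of $\Theta^*$. Put $Q=I-P$ and $Q'=I-P'$.

### 3.1 Matrix completion

**Theorem 1** *For problem (1), let Assumptions 1 and 2 hold, and let*
$$4\eta\sqrt{\frac{d}{npq}}\le\gamma<\frac{\eta}{16c_1^2pq}.\tag{4}$$
*With probability at least $1-2e^{-d}$, every solution satisfies*
$$\|\hat\Delta\|_F\le24c_1^2pq\sqrt r\,\gamma,\qquad\|\hat\Delta\|_{\max}\le16c_1^2pq\,\gamma .$$

To deduce the theorem of JFT, we recall its spikiness assumption and its tuning parameter.

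**Assumption 3** There is $L>1$ such that $\|\Delta\|_{\max}\le L\|\Delta\|_F/\sqrt{pq}$ for every $\Delta$ with $\|Q\Delta Q'\|_*\le3\|\Delta-Q\Delta Q'\|_*$.

The tuning parameter is twice the bound reached at the end of the proof of their Lemma 7:
$$\gamma=2\eta\Big\{4c_0\Big[\sqrt{\frac{\log d}{nq}}+\sqrt{\log(q+1)}\,\frac{\log d}{n}\Big]+\sqrt{\frac{2\log d}{npq}}+\frac{8\log d}{3n}\Big\}.\tag{5}$$
There $c_0$ is an unspecified absolute constant in an upper bound, so it may be enlarged freely. We allow any $c_0\ge1$.

JFT state that, under Assumptions 1–3 and
$$n>C(L)\,c_1^2\,pr\log d\,\log(q+1),\tag{6}$$
the following holds with probability at least $1-3/d$, for constants $C_1,c_2,c_3$:
$$\frac{\|\hat\Delta\|_F}{\sqrt{pq}}\le C_1c_1^2\eta\sqrt{\frac{p\log d\,\log(q+1)}{n}}\,\big(\sqrt{2r}\,c_2+c_3\big).\tag{7}$$
The last step of their proof needs $L$ times the right side of (7) to be below $\eta$. That requirement is (6) with $C(L)$ of order $L^2$ and with $c_1^4$ in place of $c_1^2$.

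**Corollary 1** (Main theorem of JFT) *Let Assumptions 1 and 2 hold, and let $\gamma$ be given by (5). If*
$$n>(384c_0)^2c_1^4\,p^2q\log d,\tag{8}$$
*then with probability at least $1-2e^{-d}$ every solution satisfies*
$$\frac{\|\hat\Delta\|_F}{\sqrt{pq}}\le576\,c_0c_1^2\eta\sqrt{\frac{rp\log d}{n}}.\tag{9}$$
*Under Assumption 3, condition (8) holds whenever $n>C(L)\,c_1^4\,p\log d$, where $C(L)=(768c_0L)^2$.*

Corollary 1 contains the theorem of JFT with the corrected exponent, and it keeps $C(L)$ of order $L^2$. It removes $r\log(q+1)$ from the sample size and $\log(q+1)$ from the bound. It also replaces $3/d$ by $2e^{-d}$. The printed condition (6) itself suffices when $c_1^2\le r\log(q+1)$.

In general the correction cannot be avoided.

**Proposition 1** *Let $c_1^2\ge2$, $n\ge4pqd$ and*
$$\gamma\ge4\eta\sqrt{\frac d{npq}}+\frac{4\eta}{c_1^2pq}.\tag{10}$$
*For every $a>0$ there is a noise law satisfying Assumption 2 such that, for $M^*=aE_{11}$, we have $\hat M=0$ with probability greater than $1/2$.*

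Assumption 3 always holds with $L=\sqrt{pq}$, so it does not exclude this example. In Appendix 1 we deduce that (6) does not imply (7), and that the order of (8) cannot be lowered.

The proof of JFT applies the spikiness inequality only to multiples of $\hat\Delta$. One may therefore weaken Assumption 3 to a condition on $\hat\Delta$ alone. The theorem survives in this form, which allows $n$ to be much smaller than $pq$.

**Proposition 2** *Let Assumptions 1 and 2 hold, let $\gamma$ be given by (5), and let $L\ge1$ be any number. Suppose that*
$$n\ge(2500c_0L)^2c_1^4\,pr\log d\,\log(q+1).$$
*With probability at least $1-1/d$, every solution with $\|\hat\Delta\|_{\max}\le L\|\hat\Delta\|_F/\sqrt{pq}$ satisfies (9) with $2500$ in place of $576$.*

### 3.2 Reduced-rank regression

**Assumption 4** The vectors $x_i$ are i.i.d. $N(0,\Sigma)$ and independent of the noise. The largest and smallest eigenvalues of $\Sigma$ are $s_+^2$ and $s_-^2>0$.

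**Theorem 2** *For problem (2), let Assumptions 1, 2 and 4 hold, and let $\gamma=8\eta s_+(\sqrt{6nd}+3d)$. There are absolute constants $C_2,C_3$ such that, if $n>C_2(s_+/s_-)^2c_1^4d$, then with probability at least $1-3e^{-d}$ every solution satisfies*
$$\|\hat\Delta\|_F\le C_3c_1^2\sqrt r\,\eta\,\frac{s_+}{s_-^2}\Big(\sqrt{\frac{6d}n}+\frac{3d}n\Big).$$

This is Theorem 2 of JFT with the factor $r$ removed from the sample size, and with two corrections. The sample size again involves $c_1^4$. Also, $s_+$ replaces their $s_+^2$ in $\gamma$ and in the bound, which changes nothing when $s_+=1$. Appendix 1 shows that the printed version fails in both respects.

## 4 Intermediate theoretical results

### 4.1 The nuclear norm and the first-order condition

The first lemma is a standard consequence of decomposability; compare Lemma 2.3 of Elsener and van de Geer (2018).

**Lemma 1** *Under Assumption 1, every $\Delta$ satisfies*
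$$\|\Theta^*\|_*+\|\Delta\|_*-\|\Theta^*+\Delta\|_*\le3\sqrt r\,\|\Delta\|_F .$$

Put $D(\Delta)=\nabla H(\Delta)-\nabla H(0)$. We split a matrix $A$ into blocks $A_b$, which are either its entries or its columns. In both cases the Euclidean norm of a block satisfies $\|A_b\|\le\sigma_1(A)$.

**Lemma 2** *Let Assumption 1 hold. Suppose that, for some $k,\rho>0$,*
$$\langle D(\Delta)_b,\Delta_b\rangle\ge k\|\Delta_b\|\min(\|\Delta_b\|,\rho)\quad\text{for all }\Delta\text{ and }b.\tag{11}$$
*If $\sigma_1(\nabla H(0))\le\lambda<k\rho/2$, then every minimizer of (3) satisfies*
$$\max_b\|\hat\Delta_b\|\le2\lambda/k,\qquad\|\hat\Delta\|_F\le3\sqrt r\,\lambda/k .$$

Lemma 2 is the source of the simplification. Bounding the dual norm of the gradient at the solution is familiar from sup-norm results for the Lasso (Lounici, 2008). Pairing $D(\hat\Delta)$ with $\hat\Delta$ is common in Huber regression (Sun et al., 2020). Here the first device supplies the localization that the second requires.

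### 4.2 Results for matrix completion

**Lemma 3** *Assumption 3 implies $pq\le4L^2$.*

**Lemma 4** (Gradient) *Under Assumption 2, if $m\ge4d$, then $\sigma_1(\nabla H(0))\le8\eta\sqrt{md}$ with probability at least $1-e^{-d}$.*

**Lemma 5** (Curvature) *Under Assumption 2, if $\alpha m\ge32d$, then with probability at least $1-e^{-d}$ condition (11) holds for entries, with $k=\alpha m/4$ and $\rho=\eta$.*

Lemma 4 is a routine net argument, as in Negahban and Wainwright (2011). Lemma 5 counts inliers, in the spirit of d'Orsi et al. (2021a, b).

### 4.3 Results for reduced-rank regression

Let $Z$ be the $n\times p$ matrix with rows $z_i^\top=x_i^\top\Sigma^{-1/2}$, and let $\mathcal A$ be the event $\sigma_1(Z)\le2\sqrt n$.

**Lemma 6** *Let Assumptions 2 and 4 hold, and let $n\ge6d$. Each of the following events has probability at most $e^{-d}$:*

*(a) $\mathcal A$ fails.*

*(b) $\mathcal A$ holds and $\sigma_1(\nabla H(0))>12\eta s_+\sqrt{nd}$.*

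*(c) $\mathcal A$ holds and (11) fails for columns, with $k=\alpha ns_-^2/256$ and $\rho=2\eta/s_-$. For this part we require $n\ge768c_1^4d$.*

## Appendices

### Appendix 1: More on the conditions

A matrix with one nonzero entry is the classical obstruction to completion (Candès & Recht, 2009). We combine it with the following noise law. With probability $2\alpha$, $\xi$ is uniform on $[-\eta,\eta]$. Otherwise $\xi=\pm T$ with equal probabilities. Assumption 2 holds, because each window $(x-\eta,x+\eta]$ with $|x|\le\eta$ covers at least half of $[-\eta,\eta]$.

**Proof of Proposition 1** Take $T=a+\eta$. Only the $(1,1)$ entry of $D(-M^*)$ can be nonzero. Its absolute value is the sum of $\psi(\xi_t+a)-\psi(\xi_t)$ over the observations of that entry. The terms with $\xi_t=\pm T$ vanish, and the others lie in $[0,\eta-\xi_t]$. So the sum has mean at most $2\alpha m\eta$.

By Markov's inequality and Lemma 4, with probability at least $3/4-e^{-d}>1/2$,
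$$\sigma_1(\nabla H(-M^*))<8\eta\sqrt{md}+8\alpha m\eta\le\lambda .$$
By convexity, $M=0$ is then the unique solution of (1). □

*Necessity of (8).* For (5) we have $\gamma\ge8c_0\eta\sqrt{\log d/(nq)}$, while $4\eta\sqrt{d/(npq)}\le6\eta/\sqrt{nq}$. Hence Proposition 1 applies whenever
$$4pqd\le n\le\tfrac14c_1^4p^2q\log d .$$
Since $a$ is arbitrary, no error bound independent of $M^*$ holds in this range.

*Failure of (6).* Fix $p=q=L=4$ and $r=1$, take $n=\lceil c_1^3\rceil$, and let $c_1$ be large. Then (6) holds and $n$ lies in the range above. For large $a$, (7) fails with probability greater than $1/2>3/d$.

*Regression.* The printed bound and sample size are unchanged when $\Sigma$ is replaced by $t\Sigma$. With standard normal noise, the Kullback–Leibler divergence between $C^*=0$ and $C^*=aE_{11}$ is $nta^2\Sigma_{11}/2$, which vanishes as $t\to0$. So no estimator can satisfy that bound for all $t$ and $a$.

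For the exponent of $c_1$, take $p=q=2$, $\Sigma=I/\sqrt2$, $C^*=aE_{11}$ and $n=\lceil c_1^3\rceil$. Use the noise law above, with $T$ so large that $T\ge\eta+a\max_i|x_{i1}|$ with probability at least $0.99$. On this event,
$$\sigma_1(D(-C^*))\le2\eta\sum_i\|x_i\|\,1(|\xi_{i1}|\le\eta).$$
The right side has mean at most $4\sqrt2\,\alpha n\eta=o(\eta\sqrt n)$ as $c_1\to\infty$. Both the printed $\gamma$ and ours exceed $13\eta\sqrt{nd}$. By Lemma 6(a) and (b), once $c_1$ is large we get $\hat C=0$ with probability greater than $1/2$, whatever the value of $a$.

### Appendix 2: Proof for matrix completion

We use two textbook facts (Vershynin, 2018, Sects. 2.3, 4.2 and 4.4).

**(F1)** A binomial variable with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

**(F2)** The unit sphere of $\mathbb R^p$ has an $\varepsilon$-net of at most $(1+2/\varepsilon)^p$ points. Moreover, $\sigma_1(A)\le2\max u^\top Av$, where $u$ and $v$ range over $1/4$-nets of the two spheres. Consequently, if a random $p\times q$ matrix satisfies $\mathbb P(u^\top Av>s)\le e^{-4d}$ for all unit $u,v$, then
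$$\mathbb P(\sigma_1(A)>2s)\le9^de^{-4d}\le e^{-d}.$$

**Proof of Lemma 1** For any $A$,
$$PAP'+QAQ'=\tfrac12\{A+(P-Q)A(P'-Q')\}.$$
The matrices $P-Q$ and $P'-Q'$ are orthogonal. The two terms on the left have orthogonal row and column spaces. Hence $\|A\|_*\ge\|PAP'\|_*+\|QAQ'\|_*$.

Take $A=\Theta^*+\Delta$ and write $Q\Delta Q'=\Delta-P\Delta-Q\Delta P'$. This gives
$$\|\Theta^*+\Delta\|_*\ge\|\Theta^*\|_*+\|\Delta\|_*-\|P\Delta P'\|_*-\|P\Delta\|_*-\|Q\Delta P'\|_* .$$
Each of the last three matrices has rank at most $r$ and Frobenius norm at most $\|\Delta\|_F$. □

**Proof of Lemma 2** By optimality, $-\nabla H(\hat\Delta)/\lambda$ is a subgradient of the nuclear norm at $\Theta^*+\hat\Delta$. Therefore
$$\sigma_1(\nabla H(\hat\Delta))\le\lambda,\qquad\langle\nabla H(\hat\Delta),\hat\Delta\rangle\le\lambda\big(\|\Theta^*\|_*-\|\Theta^*+\hat\Delta\|_*\big).$$
The first inequality, (11) and Cauchy–Schwarz give, for every block,
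$$k\min(\|\hat\Delta_b\|,\rho)\le\|D(\hat\Delta)_b\|\le\sigma_1(D(\hat\Delta))\le2\lambda<k\rho .$$
So the minimum equals $\|\hat\Delta_b\|$, and it is at most $2\lambda/k$. Now sum (11) over the blocks, and apply the second inequality and Lemma 1:
$$k\|\hat\Delta\|_F^2\le\langle D(\hat\Delta),\hat\Delta\rangle\le\lambda\big(\|\Theta^*\|_*-\|\Theta^*+\hat\Delta\|_*+\|\hat\Delta\|_*\big)\le3\lambda\sqrt r\,\|\hat\Delta\|_F.\qquad□$$

**Proof of Lemma 3** Let $u,v$ be the leading singular vectors of $M^*$. Choose $s=\pm1$ with $su_1v_1\ge0$, and put $\Delta=E_{11}+suv^\top$. Then
$$\|Q\Delta Q'\|_*=\|QE_{11}Q'\|_*\le1\le s\,u^\top(\Delta-Q\Delta Q')v\le\|\Delta-Q\Delta Q'\|_* .$$
So Assumption 3 applies to $\Delta$. Since $\Delta_{11}\ge1$ and $\|\Delta\|_F\le2$, it gives $1\le2L/\sqrt{pq}$. □

**Proof of Lemma 4** For unit $u,v$ we have $u^\top\nabla H(0)v=\eta\sum_tY_t$, where $Y_t=-\psi(\xi_t)u_{i_t}v_{j_t}/\eta$. The $Y_t$ are independent and symmetric, with $|Y_t|\le1$ and $\mathbb EY_t^2\le1/(pq)$.

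Let $\theta=2\sqrt{d/m}\le1$. Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\theta Y_t}\le e^{\theta^2/(pq)}$. Thus
$$\mathbb P\Big(\sum_tY_t>4\sqrt{md}\Big)\le\exp\big(m\theta^2-4\theta\sqrt{md}\big)=e^{-4d},$$
and (F2) applies. □

**Proof of Lemma 5** The function $\psi$ is nondecreasing and is the identity on $[-\eta,\eta]$. Hence, for all real $x$ and $\xi$,
$$x\{\psi(\xi)-\psi(\xi-x)\}\ge|x|\min(|x|,\eta)\;1\{0\le\xi\operatorname{sign}(x)\le\eta\}.\tag{12}$$
The entry $D(\Delta)_{ij}$ is the sum of $\psi(\xi_t)-\psi(\xi_t-\Delta_{ij})$ over the observations at $(i,j)$. So (11) holds if every position has at least $\alpha m/4$ observations with noise in $[0,\eta]$, and at least $\alpha m/4$ with noise in $[-\eta,0]$.

These $2pq$ counts are binomial with mean at least $\alpha m/2$. By (F1), the failure probability is at most $2pq\,e^{-\alpha m/16}\le e^{-d}$. □

**Proof of Theorem 1** Put $k=\alpha m/4$ and $\rho=\eta$. Condition (4) reads
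$$8\eta\sqrt{md}\le\lambda<k\rho/2 .$$
It implies $\alpha^2m>4096d$, so Lemmas 4 and 5 apply. When both of their events occur, Lemma 2 gives the two bounds. □

**Proof of Corollary 1** Put $\beta=\sqrt{\log d/(nq)}$. When $n\ge q\log d\log(q+1)$, each of
$$\sqrt{\log(q+1)}\,\frac{\log d}n,\qquad\sqrt{\frac{2\log d}{npq}},\qquad\frac{\log d}n$$
is at most $\beta$. In that case (5) gives
$$8\eta\beta\le\gamma\le24c_0\eta\beta.\tag{13}$$
This applies under (8). The lower bound in (4) follows because $d\le2p$, and the upper bound follows from (8). Theorem 1 and (13) now give (9). The last assertion follows from Lemma 3. □

### Appendix 3: Proof for reduced-rank regression

**Proof of Lemma 6** (a) An $n\times p$ standard Gaussian matrix satisfies
$$\mathbb P(\sigma_1(Z)>\sqrt n+\sqrt p+s)\le e^{-s^2/2}$$
(Davidson & Szarek, 2001, Theorem II.13). Take $s=\sqrt{2d}$.

(b) We have $\nabla H(0)=-\Sigma^{1/2}Z^\top\Psi$, where $\Psi=[\psi(\xi_{ij})]$ has independent centered entries bounded by $\eta$. Condition on a value of $Z$ in $\mathcal A$. For unit $u,v$, the coefficients in
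$$u^\top Z^\top\Psi v=\sum_{i,j}(Zu)_iv_j\Psi_{ij}$$
have squares summing to at most $4n$. By Hoeffding's inequality, this sum exceeds $6\eta\sqrt{nd}$ with probability at most $e^{-36d/8}\le e^{-4d}$. Apply (F2).

(c) Take a $(\sqrt\alpha/32)$-net of the unit sphere of $\mathbb R^p$ with at most $(65c_1)^p$ points. For a net point $w_0$ and a column $j$, count the indices $i$ with $0\le\xi_{ij}\le\eta$ and $z_i^\top w_0\ge1$. This count is binomial with mean at least $\alpha n/16$. By (F1), all these counts are at least $\alpha n/32$, except with probability at most
$$q(65c_1)^pe^{-\alpha n/128}\le e^{5c_1^2d-6c_1^2d}\le e^{-d}.$$

Let $w$ be any unit vector, with nearest net point $w_0$. On $\mathcal A$ we have $\|Z(w-w_0)\|^2\le\alpha n/256$, so at most $\alpha n/64$ indices have $|z_i^\top(w-w_0)|>1/2$. Thus at least $\alpha n/64$ indices satisfy both $0\le\xi_{ij}\le\eta$ and $z_i^\top w\ge1/2$.

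For $\Delta_j\ne0$, take $w$ in the direction of $\Sigma^{1/2}\Delta_j$. These indices then have $x_i^\top\Delta_j\ge y$, where $y=s_-\|\Delta_j\|/2$. By (12),
$$\langle D(\Delta)_j,\Delta_j\rangle=\sum_ix_i^\top\Delta_j\{\psi(\xi_{ij})-\psi(\xi_{ij}-x_i^\top\Delta_j)\}\ge\frac{\alpha n}{64}\,y\min(y,\eta).$$
This is (11). □

**Proof of Theorem 2** Take $C_2=(44\cdot256)^2$. Then all parts of Lemma 6 apply, and
$$12\eta s_+\sqrt{nd}\le\gamma\le44\eta s_+\sqrt{nd}<\alpha n\eta s_-/256=k\rho/2 .$$
Outside the three events of Lemma 6, Lemma 2 gives the bound with $C_3=6144$. □

### Appendix 4: Proof under spikiness of the error alone

This appendix is not needed for the results above, and its ingredients are known. We rescale the error by convexity, following van de Geer (2008); see also Alquier et al. (2019). As in Davenport et al. (2014), a moment bound takes the place of a concentration inequality.

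We use three published facts. In them, $\epsilon_t$ are independent random signs and $\Phi:[0,\infty)\to[0,\infty)$ is convex and increasing.

- *Symmetrization* (Ledoux & Talagrand, 1991, Lemma 6.3). For independent integrable processes $f_t$,
$$\mathbb E\Phi\Big(\sup\Big|\sum_t(f_t-\mathbb Ef_t)\Big|\Big)\le\mathbb E\Phi\Big(2\sup\Big|\sum_t\epsilon_tf_t\Big|\Big).$$
- *Contraction* (Ledoux & Talagrand, 1991, Theorem 4.12). For bounded $S\subset\mathbb R^n$ and 1-Lipschitz functions $\varphi_t$ vanishing at zero,
$$\mathbb E\Phi\Big(\tfrac12\sup_{a\in S}\Big|\sum_t\epsilon_t\varphi_t(a_t)\Big|\Big)\le\mathbb E\Phi\Big(\sup_{a\in S}\Big|\sum_t\epsilon_ta_t\Big|\Big).$$
- *Matrix exponential moments* (Tropp, 2012, Lemma 3.4). For independent bounded symmetric matrices $B_t$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_tB_t\Big)\le\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{B_t}\Big).$$

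**Proof of Proposition 2** Put $k=\alpha m/4$, $\tau=13\sqrt r\,\lambda/k$ and $R=13\sqrt r\,\tau$, so that $\lambda R=k\tau^2$. By (13) and the condition on $n$,
$$\frac{\tau}{\sqrt{pq}}\le2500c_0c_1^2\eta\sqrt{\frac{rp\log d}n}\le\frac\eta L.\tag{14}$$
It suffices to show that $\|\hat\Delta\|_F\le\tau$.

We first bound $W=\sup_{\|\Delta\|_*\le R}|H(\Delta)-\mathbb EH(\Delta)|$. Let $J_t$ be the matrix unit at $(i_t,j_t)$, let $\theta=\sqrt{2q\log d/n}\le1$, and put
$$B_t=\theta\epsilon_t\begin{pmatrix}0&J_t\\J_t^\top&0\end{pmatrix}.$$
The largest eigenvalue of $\sum_tB_t$ is $\theta\sigma_1(\sum_t\epsilon_tJ_t)$, and
$$\mathbb Ee^{B_t}=I+(\cosh\theta-1)\operatorname{diag}(I_p/p,\,I_q/q)\preceq e^{\theta^2/q}I .$$
The $t$-th summand of $H$ is an $\eta$-Lipschitz function of $\langle J_t,\Delta\rangle$ that vanishes at zero. The three facts therefore give
$$\mathbb E\exp\Big(\frac{\theta W}{4\eta R}\Big)\le\mathbb E\exp\Big\{\theta\sigma_1\Big(\sum_t\epsilon_tJ_t\Big)\Big\}\le d\,e^{n\theta^2/q}=d^3 .$$
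By Markov's inequality and (13), with probability at least $1-1/d$,
$$W\le\frac{16\eta R\log d}{\theta}=8\sqrt2\,\eta n\beta R\le\tfrac34\lambda R .$$

On this event, suppose that a solution satisfies the spikiness inequality and has $\|\hat\Delta\|_F>\tau$. Let $\Delta=s\hat\Delta$, where $s\in(0,1)$ is the largest number for which $\|\Delta\|_F\le\tau$ and $\|\Delta\|_*\le R$. By (14), $\|\Delta\|_{\max}\le\eta$.

The function $h(x)=\mathbb E\{\ell_\eta(\xi-x)-\ell_\eta(\xi)\}$ has derivative $\mathbb E\{\psi(\xi)-\psi(\xi-x)\}$, since $\mathbb E\psi(\xi)=0$. So (12) gives $h(x)\ge\alpha x^2/4$ for $|x|\le\eta$. Hence
$$H(\Delta)\ge m\sum_{i,j}h(\Delta_{ij})-W\ge k\|\Delta\|_F^2-W .$$
By convexity, the objective (3) is no larger at $\Delta$ than at $0$. Together with Lemma 1, this yields
$$k\|\Delta\|_F^2+\lambda\|\Delta\|_*\le W+3\lambda\sqrt r\,\tau\le\Big(\frac34+\frac3{13}\Big)\lambda R<\lambda R=k\tau^2 .$$
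Thus $\|\Delta\|_F<\tau$ and $\|\Delta\|_*<R$, contradicting the maximality of $s$. □
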